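\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dt}{\widetilde{d}}
\newcommand{\Rb}{\bar{R}}
\newcommand{\ch}{\hat{c}}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\newcommand{\rout}{\rho_{\mathrm{out}}}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\newcommand{\Ain}{A_{\mathrm{in}}}
\newcommand{\premise}{(\texttt{A})}
\title{When Do Input Gradients Leak Features?\\
A Sharp Noise Threshold for Max-Margin Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

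\begin{document}
\maketitle

\begin{abstract}
Shah, Jain and Netrapalli studied inputs made of $d$ blocks, where one randomly placed
block carries the label and every block carries noise of size at most $\eta$. For
$\eta<\frac1{10d}$ they proved that \emph{some} max-margin one-hidden-layer ReLU network
exhibits \emph{feature leakage}: its input gradient is equally large on all blocks that
could have carried the label. We locate the noise level at which leakage stops, and we do
so for \emph{every} max-margin network.
\begin{enumerate}[leftmargin=*]
\item Their network is the only max-margin classifier for $\eta<\eta_d$, where
$\eta_d\sim(2-1/\sqrt2)/d$ is explicit. For each even $d\ge6$, the conclusion of their
theorem is false just above $\eta_d$.
\item Leakage on typical inputs lasts longer. For $\eta=2c/d$ with any fixed $c<1$, every
max-margin classifier gives the other candidate blocks, on average, at least
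$1-O(d^{-1/2})$ times the attribution of the true one.
\item The constant $2$ is optimal. For $\eta=2c/d$ with fixed $c>1$, this ratio is
$O(d^{-1/2})$ for every max-margin classifier, and it continues to vanish for larger
$\eta=o(d^{-1/2})$.
\end{enumerate}
Thus leakage stops where the data cease to be linearly separable, with no adversarial
training involved. The same analysis gives the threshold budget at which adversarial
margin maximization removes leakage.
\end{abstract}

\section{Introduction}\label{sec:intro}

A gradient saliency map scores each part of an input by the size of the gradient of the
logit there~\cite{simonyan}. Reading the map as an explanation relies on a premise that
Shah, Jain and Netrapalli~\cite{shah} isolated and tested. We paraphrase it as follows.
\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{Assumption \premise}: \emph{The size of the input
gradient orders the parts of an input by their relevance to the prediction.}}}
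\end{center}

\textbf{Feature leakage}.
In the data model of~\cite{shah}, the label is written in one of $d/2$ task-relevant
blocks, and the position changes from instance to instance. Theorem~1 of~\cite{shah} says
that for noise level $\eta<\frac1{10d}$ there exists a max-margin infinite-width ReLU
network whose gradient has one and the same nonzero norm on all task-relevant blocks and
vanishes on the rest. This network violates \premise, since it cannot point to the block
that holds the label. The theorem leaves open whether other max-margin networks do better,
and whether the bound on $\eta$ reflects the problem or only the proof.

\textbf{How far does exact leakage extend?}
Theorem~\ref{thm:exact} shows that there is no other max-margin network as long as
$\eta<\eta_d$, for an explicit $\eta_d>1.29/d$. For $d=10$, the admissible range grows from
$\eta<0.01$ to $\eta<0.152$. Just above $\eta_d$ the max-margin network is again unique,
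but it is a different network and its block gradients are no longer all equal.

\textbf{A phase transition at linear separability}.
Unequal gradients need not be informative, so we next compare the attribution of the signal
block with that of its competitors. Theorem~\ref{thm:main} shows that the comparison changes
abruptly at $\eta=2/d$. Below this level the signal block has asymptotically no advantage.
Above it, and up to $\eta=o(d^{-1/2})$, its advantage is a diverging factor. Both statements
hold for all max-margin classifiers. For those that share the symmetries of the data, we
control all $d$ blocks simultaneously: above the threshold, the signal block is ranked first
with probability tending to one.

\textbf{Paper organization}:
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the
setting. Sections~\ref{sec:exact} and~\ref{sec:transition} state and interpret the two
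theorems, and Section~\ref{sec:conc} lists what remains open. The appendices contain the
proofs and the consequence for adversarial training.

\section{Related work}\label{sec:related}

\textbf{Max-margin networks}.
Chizat and Bach~\cite{chizat} showed that, under convergence assumptions, gradient flow on
wide two-layer networks selects a solution of the max-margin problem studied here. Their
optimality conditions are the basis of~\cite{shah}, and such dual certificates have since
been used to identify optimal neurons on other data~\cite{morwani23,morwani24}. We use this
method too. The function $\psi$, the two-neuron classifier, and the choice of worst-case
test points in the separable regime follow~\cite{shah}. Lyu et al.~\cite{lyu} proved that
max-margin two-layer leaky ReLU networks without biases are linear on symmetric separable
data. Ardeshir, Hsu and Sanford~\cite{ardeshir} showed, for parities, that an average over
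many directions can have smaller norm than any fitting ridge function. Our near-optimal
networks are averages in the same spirit.

\textbf{Feature averaging}.
On clustered data with nearly orthogonal means, Frei et al.~\cite{frei} proved that KKT
points of the margin problem are not robust. For orthogonal means, Li et al.~\cite{li}
proved that gradient descent learns averages of the cluster features. This is closely
related to leakage, but it concerns a regime in which the averaged feature classifies the
data. Our results describe where that regime ends and what follows it.

\textbf{Effect of adversarial robustness}.
Better gradients in robust models have been explained through
sparsity~\cite{chalasani}, feature purification~\cite{allenzhu} and off-manifold
robustness~\cite{srinivas}. Lunk et al.~\cite{lunk} show that a variant of
$\ell_\infty$ adversarial training with vanishing budget selects a Bayes classifier that
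minimizes a combination of the average $\ell_1$ norm of the gradient and a Barron seminorm.
The principle that robustness on a box controls the $\ell_1$ norm of the gradient also
enters Step~2 of Appendix~\ref{app:super}. We know of no earlier result that gives
uniqueness, the optimal noise range, or a transition for the theorem of~\cite{shah}.

\section{Framework for measuring feature leakage}\label{sec:setup}

\textbf{Dataset}.
We use the distribution $\D$ of~\cite{shah}. Let $d=2k$ with $k\ge2$, and let
$u^*\in\R^{\dt}$ be a unit vector. An input consists of $d$ blocks in $\R^{\dt}$. Let $u_j$
be the input that has $u^*$ in block $j$ and zeros elsewhere, and let $z=u_1+\dots+u_k$.
A sample is
\begin{equation}\label{eq:data}
x=y\,(u_{j^*}+\eta g),
\end{equation}
where $y\in\{\pm1\}$ and $j^*\in[k]$ are uniform, the blocks $g_1,\dots,g_d$ of $g$ are
uniform in the unit ball, and all of these are independent. (Multiplying the noise by $y$
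does not change its law.) Block $j^*$ is the \emph{signal} block, blocks $1,\dots,k$ are
\emph{task-relevant}, and the rest are \emph{noise} blocks.

The support of $\D$ is strictly linearly separable if and only if $\eta<2/d$. Indeed,
$y\ip zx\ge1-\eta k$ on the support. If $\eta k\ge1$, the positive class contains the points
$u_j-z/k$, whose mean is $0$, and the negative class contains their negatives.

\textbf{Model}.
Let $\phi(t)=\max(t,0)$. A network is a probability measure $\nu$ on the unit sphere of
$\R\times\R^{\dt d}\times\R$. Its logit and its margin are
\[
f(\nu,x)=\E_{(w,r,b)\sim\nu}[w\,\phi(\ip rx+b)],\qquad
\gamma(\nu)=\min_{(x,y)\in\operatorname{supp}\D}y\,f(\nu,x).
\]
A \emph{max-margin classifier} is a maximizer of $\gamma$. One exists by weak compactness.
We use the rescaled logit and rescaled optimal margin
\[
G=4\sqrt k\,f(\nu,\cdot),\qquad \Gamma=4\sqrt k\,\max_\nu\gamma(\nu).
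\]
Gradients are computed neuron by neuron with $\phi'(0)=0$, which gives the true gradient at
almost every $x$. We write $\nabla_iG$ for block $i$ of the gradient. The gradient of the
logistic loss is a nonzero multiple of $\nabla G(x)$, so it ranks the blocks in the same way.

\textbf{Leakage ratio}.
We measure leakage by
\[
\Lambda(\nu)=
\frac{\E_\D\big[\frac1{k-1}\sum_{i\in[k]\setminus\{j^*\}}\norm{\nabla_iG(x)}\big]}
{\E_\D\norm{\nabla_{j^*}G(x)}}.
\]
The classifier of~\cite{shah} has $\Lambda=1$. A value near $0$ means that the signal block
stands out, as \premise{} requires.

\textbf{Symmetric classifiers}.
Call $\nu$ \emph{symmetric} if $G$ is odd and is invariant under permutations of the
task-relevant blocks and under permutations of the noise blocks. The margin is concave in
$\nu$ and is preserved by these operations. Hence averaging any max-margin classifier gives
a symmetric one.

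\section{Exact feature leakage in input gradient attributions}\label{sec:exact}

Let $\tau_d$ be the unique nonnegative solution of
\begin{equation}\label{eq:taud}
\tau^2\Big(8k^2-13k+4+\frac{4k^2}{k+\tau^2}\Big)=(k-2)^2,
\qquad\text{and put}\qquad \eta_d=\frac{1-\tau_d}{k}.
\end{equation}

\begin{theorem}\label{thm:exact}
We have $d\eta_d>2-1/\sqrt2$ for all even $d\ge4$, and $d\eta_d\to2-1/\sqrt2$. For every
$\dt\ge1$ the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $0\le\eta<\eta_d$ and $\tau=1-\eta k$. The only max-margin classifier is the
uniform measure on the two points
\[
\frac1{\sqrt2}\Big(s,\ \frac{sz}{\sqrt{k+\tau^2}},\ \frac{\tau}{\sqrt{k+\tau^2}}\Big),
\qquad s=\pm1 .
\]
At every point of the support, $\nabla_xf=z/(4\sqrt{k+\tau^2})$. So the gradient has equal
nonzero norm on the task-relevant blocks and vanishes on the noise blocks.
\item If $d\ge6$, there is $\eta_d'>\eta_d$ such that for $\eta_d<\eta<\eta_d'$ the
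max-margin classifier is unique and has exactly $d$ neurons. With positive probability over
$x$, its gradient norms on the task-relevant blocks are not all equal.
\end{enumerate}
\end{theorem}

Part (a) upgrades existence to uniqueness, on a noise range more than twelve times as long
as that of~\cite{shah}. By part (b), the hypothesis $\eta<\eta_d$ cannot be weakened to any
larger upper bound, even for the existence statement. In the remaining case $d=4$ we have
$\eta_d=1/2$, the level at which the two classes touch. The proof is in
Appendix~\ref{app:exact}.

\section{A phase transition in feature leakage}\label{sec:transition}

For $c>0$ define $\Gamma_*(c)>0$ by
\begin{equation}\label{eq:F}
\Gamma_*(c)^2=\max_{0\le q\le1/2}F(q),\qquad
F(q)=\frac{q(1-2q)^2}{1-q}+4\,(1-c)_+^2\,(1-q)^2 .
\end{equation}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
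\item \textbf{Leakage below $2/d$.}
Fix $c\in(0,1)$ and let $\eta=2c/d$. There are $\rho,C>0$, depending only on $c$, such that
for $d\ge C$ we have $|\Gamma-\Gamma_*(c)|\le C/d$, and every max-margin classifier
satisfies
\[
\Lambda(\nu)\ge1-C/\sqrt d .
\]
Every symmetric max-margin classifier satisfies
\[
\E_\D\max_{i\in[d]}\big\|\nabla_iG(x)-\rho\,\ind{i\le k}\,u^*\big\|\le C/\sqrt d .
\]
\item \textbf{No leakage above $2/d$.}
Fix $\zeta>0$ and $\dt\ge1$. There are $\sigma_0,\kappa,C>0$, depending only on $\zeta$ and
$\dt$, with the following property. If
\[
(2+\zeta)/d\le\eta\le\sigma_0/\sqrt d,
\]
then $\big|\Gamma-\sqrt{(5\sqrt5-11)/2}\,\big|\le C\eta\sqrt d$, and every max-margin
classifier satisfies
\[
\E_\D\norm{\nabla_{j^*}G(x)}\ge\kappa,\qquad
\E_\D\,\frac1d\sum_{i=1}^d\norm{\nabla_iG(x)}\le C\eta\sqrt d,\qquad
\Lambda(\nu)\le C\eta\sqrt d .
\]
Along any sequence in this range with $\eta\sqrt d\to0$, symmetric max-margin classifiers
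satisfy
\[
\Pr\big[\norm{\nabla_{j^*}G(x)}\ge\kappa/2\big]\to1
\quad\text{and}\quad
\max_{i\ne j^*}\norm{\nabla_iG(x)}\to0\ \text{ in probability}.
\]
\end{enumerate}
\end{theorem}

\textbf{Interpreting the transition}.
The proof identifies the neurons of all max-margin networks up to a small error. For
$c>1-1/\sqrt8$, a typical neuron has a negative weight on a set $T$ of task-relevant blocks
and a positive weight on the others, where $|T|/k$ is close to the maximizer
in~\eqref{eq:F}. The average of these weights is proportional to $(1-c)_+$. For $c<1$,
typical inputs stay away from the kinks of most neurons, and the gradient reports this
average weight, wherever the signal is. For $c>1$ the average weight is zero, so the
contributions to a block without signal cancel. Typical inputs now lie close to the kinks
of many neurons, and whether a neuron fires is correlated with its weight on the signal
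block. On that block there is no cancellation.

\textbf{Proof approach}.
We do not compute the optimizers in this range. Instead we construct a nearly optimal
network and prove a stability inequality for single neurons
(Appendix~\ref{app:stab}). The margin constraints at suitable points of the support then
turn information about weights into information about gradients
(Appendices~\ref{app:sub} and~\ref{app:super}).

\section{Discussion and conclusion}\label{sec:conc}

On the block model, feature leakage has two thresholds. Exact leakage holds up to
$\eta_d\approx1.29/d$, and leakage on typical inputs holds up to $2/d$. Beyond the second
threshold, ordinary margin maximization highlights the signal block.
Appendix~\ref{app:adv} shows that an adversary who pushes the total perturbation past $2/d$
has the same effect.

Like the theorem of~\cite{shah}, our results concern the margin over the whole support of
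$\D$. They do not address convergence of training. They also do not address finite samples,
which may remain linearly separable well above $2/d$. We leave open the critical window
$\eta=(2+o(1))/d$ and the range $\eta>\sigma_0/\sqrt d$. The constants in
Theorem~\ref{thm:main}(b) are not optimized, and they deteriorate as $\dt$ grows.

\newpage
\appendix
\section*{Appendices}

Appendix~\ref{app:prelim} contains tools used for both theorems. Appendix~\ref{app:exact}
proves Theorem~\ref{thm:exact}, Appendices~\ref{app:stab}--\ref{app:super} prove
Theorem~\ref{thm:main}, and Appendix~\ref{app:adv} treats adversarial training. Throughout,
\[
c=\eta k,\qquad \ch=\min(c,1),\qquad \tau=1-\ch,\qquad \sigma=\eta\sqrt k,
\]
$\E_j$ denotes the average over $j\in[k]$, and $\wedge$ denotes the minimum.

\section{Preliminaries}\label{app:prelim}

As in~\cite{shah}, let $\psi(t,\beta)=\phi(t+\beta)-\phi(-t+\beta)$. If $e$ is the sign of
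$\beta$, with $e=1$ when $\beta=0$, then
\begin{equation}\label{eq:psi}
\psi(t,\beta)=t+\max\big(-|\beta|,\min(et,|\beta|)\big).
\end{equation}
Thus $\psi(\cdot,\beta)$ is $2$-Lipschitz, and its slopes lie in $[1,2]$ when $\beta\ge0$.

\textbf{Normalization}.
A \emph{neuron} is a triple $\theta=(s,a,\beta)$ with $s=\pm1$ and
$\norm a^2+\beta^2=k$. For a measure $\mu$ on neurons put
\[
G_\mu(x)=\int2s\,\phi(s\ip ax+\beta)\,d\mu .
\]
The map $\theta\mapsto(s/\sqrt2,\ sa/\sqrt{2k},\ \beta/\sqrt{2k})$ sends a probability
measure $\mu$ to a network $\nu$ with $4\sqrt kf=G_\mu$. Conversely, on the unit sphere
$2|w|\norm{(r,b)}\le1$, with equality only if $|w|=1/\sqrt2$. By homogeneity, every $\nu$
therefore has $4\sqrt kf=G_\mu$ for a measure $\mu$ of mass
$\E_\nu[2|w|\norm{(r,b)}]\le1$. In every case below we exhibit a network of positive margin.
A maximizer must then have mass $1$, since otherwise it could be scaled up. So max-margin
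classifiers correspond bijectively to the probability measures $\mu$ that maximize the
margin of $G_\mu$, and we work with these.

\textbf{Test points}.
For a neuron write $R_j=\ip a{u_j}$ and $\Rb=\E_jR_j$, so that $\Rb^2\le\E_jR_j^2\le1$. For
$|t|\le c$ let $x^{j,t}=u_j-(t/k)z$. Each pair $(yx^{j,t},y)$ lies in the support. Hence a
max-margin $\mu$ satisfies
\begin{equation}\label{eq:dual}
\Gamma\le\frac12\sum_{y=\pm1}\E_j\big[yG_\mu(yx^{j,t})\big]=\int\Psi_t\,d\mu,
\qquad \Psi_t(\theta)=\E_j\,\psi(R_j-t\Rb,\beta).
\end{equation}
We abbreviate $x^j=x^{j,\ch}$, $\Psi=\Psi_{\ch}$ and $A_j=R_j-\ch\Rb$.

\begin{lemma}\label{lem:lin}
Given a neuron, let $e$ be the sign of $\beta$, let $T=\{j\in[k]:eA_j<-|\beta|\}$, and let
$q=|T|/k$. If $q\ge1/2$, then $\Psi\le\tau$. If $q<1/2$, take any $p\in[0,1-q]$ and put
\[
\alpha=\frac q{1-q},\qquad \lambda=1-\frac p{1-q},\qquad
H_j=1+e(1-\lambda)\ind{j\notin T}-\ch\,(1+ep).
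\]
Then $\E_jH_j^2=\alpha p^2+\tau^2(1+ep)^2$, and
\begin{equation}\label{eq:lin}
\Psi=\E_j[H_jR_j]+(1-2q-p)|\beta|-\Pi,\qquad
\Pi\ge\min(\lambda,1-\lambda)\,\E_j\big[\ind{j\notin T}\,|A_j-\beta|\big].
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:psi}, $\psi(A_j,\beta)$ equals $A_j-|\beta|$ on $T$ and
$A_j+\min(eA_j,|\beta|)$ off $T$. This gives $\Psi\le\tau\Rb+(1-2q)|\beta|$, which proves
the first claim. With $t_j=e(A_j-\beta)$ we have
\[
\min(eA_j,|\beta|)=(1-\lambda)eA_j+\lambda|\beta|
-\big[(1-\lambda)\phi(t_j)+\lambda\phi(-t_j)\big].
\]
Let $h_j=1+e(1-\lambda)\ind{j\notin T}$. It has mean $1+ep$ and variance
$q(1-q)(1-\lambda)^2=\alpha p^2$, and $\E_j[h_jA_j]=\E_j[H_jR_j]$. On averaging over $j$,
the coefficient of $|\beta|$ is $\lambda(1-q)-q=1-2q-p$, and the square bracket gives $\Pi$.
Finally, $H$ has the same variance as $h$ and has mean $\tau(1+ep)$.
\end{proof}

The next lemma will determine how mass is shared among optimal neurons.

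\begin{lemma}\label{lem:bal}
Let $0<P<Q$, $q\in(0,1)$ and $\varepsilon\ge0$. Suppose that $m_1+m_{-1}=1$ and that, for
$y=\pm1$,
\[
|\E_jm_{y,j}-qm_y|\le\varepsilon,\qquad
\E_j\Big|P(m_y-m_{y,j})-Qm_{-y,j}-\frac{P(1-q)-Qq}2\Big|\le\varepsilon .
\]
Then $|m_y-\frac12|+\E_j|m_{y,j}-\frac q2|\le C\varepsilon$, where $C$ depends only on
$P,Q,q$.
\end{lemma}

\begin{proof}
Average over $j$ and subtract the relations for $y=1$ and $y=-1$. This gives
$(P(1-q)+Qq)(m_1-m_{-1})=O(\varepsilon)$. Hence $n_{y,j}=m_{y,j}-q/2$ satisfies
$\E_j|Pn_{y,j}+Qn_{-y,j}|=O(\varepsilon)$ for both $y$. This linear system is invertible
because $P^2\ne Q^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\textbf{Size of the threshold}.
The left side of~\eqref{eq:taud} increases strictly with $\tau\ge0$. For $\tau\le1$ the
factor in parentheses lies in $[8k^2-9k,\,8k^2-9k+4]$, and $8k^2-9k>8(k-2)^2$ for $k\ge2$.
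Therefore
\begin{equation}\label{eq:taubounds}
\frac{k-2}{\sqrt{8k^2-9k+4}}\le\tau_d\le\frac{k-2}{\sqrt{8k^2-9k}}<\frac1{\sqrt8}.
\end{equation}
This proves the claims about $d\eta_d=2(1-\tau_d)$. In the rest of this appendix $c<1$, so
$0<\tau\le1$.

\textbf{The best single neuron}.
For a multiple $q<1/2$ of $1/k$, let $\alpha=q/(1-q)$ and
\[
V(q)=\min_{p\in\R}\big\{\alpha p^2+\tau^2(1+p)^2+k(1-2q-p)^2\big\}
=\frac{\alpha\tau^2+\alpha k(1-2q)^2+4k\tau^2(1-q)^2}{k+\tau^2+\alpha}.
\]
The minimizer is the solution of
\begin{equation}\label{eq:stat}
\alpha p+\tau^2(1+p)=k(1-2q-p),\qquad\text{namely}\qquad
p_q=\frac{k(1-2q)-\tau^2}{k+\tau^2+\alpha}.
\end{equation}
Since $k(1-2q)\ge1\ge\tau^2$, we have $0\le p_q\le1-2q$. Apply Lemma~\ref{lem:lin} with
$p=p_q$, and then the Cauchy--Schwarz inequality with $\E_jR_j^2+\beta^2/k\le1$. This shows
that a neuron whose set $T$ has size $qk$ satisfies
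\begin{equation}\label{eq:V}
\Psi\le\sqrt{V(q)}.
\end{equation}
If $p_q>0$, equality forces $e=1$ and
\begin{equation}\label{eq:opt}
a=V(q)^{-1/2}\sum_{j\le k}H_ju_j,\qquad \beta=V(q)^{-1/2}\,k(1-2q-p_q).
\end{equation}

Conversely, take any set $T$ of size $qk$ and define $(a,\beta)$ by~\eqref{eq:opt}, with
$e=1$ in $H$. For $j\notin T$ we get
$\sqrt{V(q)}\,A_j=\alpha p_q+\tau^2(1+p_q)$, so $A_j=\beta>0$ by~\eqref{eq:stat}. For
$j\in T$ we have $\psi(A_j,\beta)\ge A_j-\beta$. Hence this neuron satisfies
\begin{equation}\label{eq:attain}
\Psi\ge\E_j[H_jR_j]+(1-2q-p_q)\beta=\sqrt{V(q)}.
\end{equation}

We have $V(0)=4k\tau^2/(k+\tau^2)>\tau^2$, so neurons with $q\ge1/2$ never maximize $\Psi$.
For $0<q<1/2$,
\[
\frac{k+\tau^2+\alpha}{\alpha k(1-2q)^2}\,\big(V(q)-V(0)\big)
=1-\frac{\tau^2}{(1-2q)^2}\Big[4(1-q)(2-q)+\frac4{k+\tau^2}-\frac1k\Big].
\]
The subtracted term increases strictly with $\tau$. It also increases strictly with $q$,
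because $\frac{1-q}{1-2q}$, $\frac{2-q}{1-2q}$ and $\frac1{1-2q}$ do, and
$\frac4{k+\tau^2}>\frac1k$. For $k\ge3$ it equals $1$ at $(q,\tau)=(1/k,\tau_d)$,
by~\eqref{eq:taud}. For $k=2$ the only admissible value of $q$ is $0$.

\begin{proof}[Proof of part (a)]
Here $\tau>\tau_d$, so $V(q)<V(0)$ for all admissible $q>0$. Also $p_0>0$. Thus
$\Psi\le\sqrt{V(0)}$ for every neuron, and by~\eqref{eq:opt} equality requires
\[
(a,\beta)=\sqrt{k/(k+\tau^2)}\,(z,\tau),\qquad\text{for which }2\beta=\sqrt{V(0)}.
\]
Give this $(a,\beta)$ each sign $s$ with mass $1/2$. Then $G(x)=\psi(\ip ax,\beta)$. On the
support $y\ip ax\ge\beta$, so the margin is at least $2\beta$. By~\eqref{eq:dual},
$\Gamma=2\beta$, and every max-margin $\mu$ is carried by these two neurons. If their masses
are $m_{\pm1}$, then $yG_\mu(yx^j)=4\beta m_y\ge2\beta$ for both $y$, so $m_{\pm1}=1/2$. At a
point of the support only the neuron with $s=y$ is active, which gives the stated gradient.
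\end{proof}

\begin{proof}[Proof of part (b)]
Let $k\ge3$, $q=1/k$ and $p=p_q$. We first check that at $\tau=\tau_d$,
\begin{equation}\label{eq:window}
\tau<\frac p{1+p}<(k+1)\tau .
\end{equation}
The middle term equals $(k-2-\tau^2)/(2k-2+\frac1{k-1})$. It is less than $1/2$ and at least
$\frac78(k-2)/(2k-\frac32)$. Since $8k^2-9k\ge2(2k-\frac32)^2$ and $1/\sqrt2<7/8$, the left
inequality follows from~\eqref{eq:taubounds}. Since
$49(k-2)^2-(8k^2-9k+4)=(k-3)(41k-64)\ge0$, we also have $\tau_d\ge1/7$, and this gives the
right inequality.

Now take $\tau$ slightly below $\tau_d$. By continuity, \eqref{eq:window} still holds, and
$V(1/k)>V(0)>V(q')$ for all admissible $q'\ge2/k$. By \eqref{eq:V}--\eqref{eq:attain}, the
maximizers of $\Psi$ are exactly the $2k=d$ neurons $(s,a^l,\beta)$ given by~\eqref{eq:opt}
with $T=\{l\}$. The vector $a^l$ has coefficient $\Rin$ on $u_l$ and $\Rout$ on the other
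$u_j$, where
\[
\sqrt{V(q)}\,\Rin=(1+p)\tau-p,\qquad \sqrt{V(q)}\,\Rb=(1+p)\tau .
\]
So~\eqref{eq:window} gives $\Rin<0<k\Rb+\Rin$, and hence $\Rout>0$. Put $\Ain=\Rin-c\Rb$.
We must have $\Ain<-\beta$. Otherwise the set in Lemma~\ref{lem:lin} would be empty and
$\Psi\le\sqrt{V(0)}$. In particular $\sqrt{V(q)}=2(1-q)\beta+q(\Ain-\beta)$.

\textbf{Optimality}.
The uniform measure on these neurons gives the odd function
$G(x)=\frac1k\sum_l\psi(\ip{a^l}x,\beta)$. Let $x$ be a positive point of the support with
signal block $j$. Put $\delta_l=\ip{x-x^j}{u_l}\in[0,2\eta]$ and
\[
t_l=\ip{a^l}{x-x^j}=\Rin\delta_l+\Rout\sum_{n\in[k]\setminus\{l\}}\delta_n .
\]
For $l\ne j$ we have $\psi(\beta+t_l,\beta)\ge2\beta+t_l-\phi(-t_l)\ge2\beta+t_l+\Rin\delta_l$.
For $l=j$ we have $\psi(\Ain+t_j,\beta)\ge\Ain-\beta+t_j$. As
$\sum_lt_l=k\Rb\sum_l\delta_l$, it follows that
\[
G(x)\ge\sqrt{V(q)}+\frac{k\Rb+\Rin}k\sum_l\delta_l\ge\sqrt{V(q)}.
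\]
By~\eqref{eq:dual}, this network is optimal and $\Gamma=\sqrt{V(q)}$.

\textbf{Uniqueness}.
Any max-margin $\mu$ gives equality in~\eqref{eq:dual}. So it is carried by the $d$ neurons
above, and $yG_\mu(yx^j)=\Gamma$ for all $y$ and $j$. Let $m_{s,l}$ be the masses and
$m_s=\sum_lm_{s,l}$. Then
\[
yG_\mu(yx^j)=4\beta(m_y-m_{y,j})-2(\beta-\Ain)m_{-y,j}.
\]
Lemma~\ref{lem:bal} with $\varepsilon=0$ gives $m_{s,l}=1/(2k)$.

\textbf{Gradient magnitude}.
Fix $i\in[k]\setminus\{j\}$. Consider those $\delta\in(0,2\eta)^k$ for which $-2\beta<t_i<0$,
$\Ain+t_j<-\beta$, and $t_l>0$ for all $l\notin\{i,j\}$. This set is open. It is nonempty, as
one sees by taking $\delta_i$ small and the other coordinates much smaller. So it has
positive probability. On it, the $i$th term of $G$ has slope $2$ and the others have slope
$1$, so $\nabla G=\Rb z+a^i/k$. Block $i$ has norm $\Rb+\Rin/k$, and the other task-relevant
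blocks have the larger norm $\Rb+\Rout/k$.
\end{proof}

\section{Structure of max-margin classifiers}\label{app:stab}

If $c\le1-1/\sqrt8$, then Theorem~\ref{thm:main}(a) follows from Theorem~\ref{thm:exact}(a),
with $\rho=1$ and $\Gamma_*=2\tau$. (The proof of Lemma~\ref{lem:profile} shows that $F$ is
then largest at $0$.) From now on $c>1-1/\sqrt8$, so $\tau^2<1/8$. In this appendix constants
depend only on $\ch$. In particular they are absolute when $c\ge1$.

\begin{lemma}\label{lem:profile}
The function $F$ in~\eqref{eq:F} has a unique maximizer $q_*\in(0,1/2)$, and
$F(q_*)-F(q)\ge(q-q_*)^2/C$ on $[0,1/2]$. With $v=1-q_*$, define
\[
\rout=\frac{3-1/v-2\ch v}{\Gamma_*},\qquad \rin=\frac{1-2\ch v}{\Gamma_*},\qquad
\rho=\frac{2\tau v}{\Gamma_*},\qquad \beta_*=\rout-\ch\rho .
\]
Then $\rin<-\beta_*<0$, and
\begin{equation}\label{eq:profile}
v\rout+q_*\rin=\rho,\qquad v\rout^2+q_*\rin^2=1,\qquad
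2v\beta_*+q_*(\rin-\ch\rho-\beta_*)=\Gamma_* .
\end{equation}
If $c\ge1$, then $\Gamma_*^2=(5\sqrt5-11)/2$, $\rho=0$, $\rout=\beta_*=B$ and $\rin=-1/B$,
where $B=(\sqrt5-2)^{1/2}<1/2$.
\end{lemma}

\begin{proof}
As a function of $t=1-q\in[1/2,1]$, $F$ equals $-4(1-\tau^2)t^2+8t-5+1/t$. Its derivative
$J(t)=8-8(1-\tau^2)t-t^{-2}$ is strictly concave, with $J(1/2)=4\tau^2\ge0$, $J(5/8)>0$ and
$J(1)=8\tau^2-1$. (So $J\ge0$ throughout if $\tau^2\ge1/8$.) As $\tau^2<1/8$, $J$ has exactly
one zero $v$ in $(1/2,1)$, and $v>5/8$ and $J'(v)<0$. This gives uniqueness and quadratic
growth.

The equation $J(v)=0$ reads $(1-\tau^2)v=1-1/(8v^2)$. It implies
\[
\Gamma_*\beta_*=3-\frac1v-2(1-\tau^2)v=\Big(1-\frac1{2v}\Big)^2\in\Big(0,\frac14\Big),
\]
\[
\Big(v-\frac58\Big)^2-(\tau v)^2=\frac{25}{64}-\frac v4-\frac1{8v}\ge\frac1{64}.
\]
The last bound holds because the expression is concave in $v$ and equals $1/64$ at $v=1/2$
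and at $v=1$. Hence $\ch v=v-\tau v>5/8$, and so $\Gamma_*\rin<-1/4<-\Gamma_*\beta_*$.

The first two identities in~\eqref{eq:profile} are the mean and second moment computations
of Lemma~\ref{lem:lin} with $e=1$ and $p=1-2q_*$. These computations hold for real $q_*$.
The left side of the third identity is $\tau\rho+(2v-1)\beta_*$. Multiplied by $\Gamma_*$,
it becomes $2\tau^2v+(2v-1)(3-1/v-2(1-\tau^2)v)$, which expands to $F(q_*)$.

For $\tau=0$, $J(v)=0$ reads $(2v-1)(4v^2-2v-1)=0$. So $v=(1+\sqrt5)/4$ and
$q_*/v=\sqrt5-2$, and the remaining values follow from~\eqref{eq:F} and~\eqref{eq:profile}.
\end{proof}

For $T\subseteq[k]$, let $\rho^T_j$ equal $\rin$ for $j\in T$ and $\rout$ for $j\notin T$.
Put $a^T=\sum_{j\le k}\rho^T_ju_j$. The \emph{deficit} of a neuron is $\Delta=\Gamma_*-\Psi$.

\begin{lemma}\label{lem:stab}
To each neuron one can assign a sign $e$, equal to $1$ if $c<1$, and a set $T$ with
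$|T|\le k/2$, such that
\begin{equation}\label{eq:stab}
\Big(\frac{|T|}k-q_*\Big)^2+\frac{\norm{a-ea^T}^2}k+\big(1\wedge|\beta-e\beta_*|\big)^2
+\E_j\big[\ind{j\notin T}\,(1\wedge|A_j-\beta|)\big]\le C\Delta .
\end{equation}
In particular $\Delta\ge0$. The assignment is measurable, does not depend on $s$, and
commutes with the block permutations of Section~\ref{sec:setup}.
\end{lemma}

\begin{proof}
Let $\Delta_0>0$ be a small constant. If $\Delta>\Delta_0$, take $e=1$ and $T=\emptyset$.
The left side of~\eqref{eq:stab} is bounded, so the inequality holds.

If $\Delta\le\Delta_0$, take $e,T,q$ from Lemma~\ref{lem:lin}. Since
$\Gamma_*>\sqrt{F(0)}\ge\tau$, a small $\Delta_0$ ensures $q<1/2$. Use $p=1-2q$, so that
$\lambda=q/(1-q)$ and the term in $|\beta|$ drops out of~\eqref{eq:lin}. Then $\E_jH_j^2$
equals $F(q)$ if $e=1$, and equals $F(q)-4\tau^2(1-2q)$ if $e=-1$. For $\tau>0$, the maximum
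of the latter function over $[0,1/2]$ is less than $\Gamma_*^2$. So a small $\Delta_0$ forces
$e=1$ when $c<1$. In all remaining cases $\E_jH_j^2=F(q)$, and
\[
\Delta\ge\Gamma_*-\sqrt{F(q)}\ge(q-q_*)^2/C .
\]
Thus $q$ is close to $q_*$, and $F(q)$, $\lambda$ and $1-\lambda$ are all at least $1/C$.

Put $\tilde a=F(q)^{-1/2}\sum_jH_ju_j$. Then $\norm{\tilde a}^2=k$, so
$\norm{a-\tilde a}^2+\beta^2=2k-2\ip a{\tilde a}$. Equation~\eqref{eq:lin} becomes
\[
\Delta=\big(\Gamma_*-\sqrt{F(q)}\big)
+\sqrt{F(q)}\,\frac{\norm{a-\tilde a}^2+\beta^2}{2k}+\Pi ,
\]
a sum of three nonnegative terms. The term $\Pi$ controls the last term of~\eqref{eq:stab}.
The two values of $H_j/\sqrt{F(q)}$ are smooth in $q$ near $q_*$, where they equal $e\rin$
and $e\rout$. (For $\ch=1$, changing the sign of $e$ negates $H$.) Hence
$\norm{\tilde a-ea^T}^2/k\le C(q-q_*)^2$, which bounds the second term of~\eqref{eq:stab}.

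It follows that $|\Rb-e\rho|\le C\sqrt\Delta$, and then that
$\E_j[\ind{j\notin T}\,|A_j-e\beta_*|]\le C\sqrt\Delta$. With the bound on $\Pi$, the triangle
inequality gives $(1-q)|\beta-e\beta_*|\le C\sqrt\Delta$. This bounds the third term.
\end{proof}

\begin{lemma}\label{lem:margin}
Let $\iota=1/k$ if $c<1$, and $\iota=\sigma$ if $c\ge1$. If $\iota$ is below a small constant,
then $0<\Gamma_*-C\iota\le\Gamma\le\Gamma_*$, and every max-margin $\mu$ has
$\int\Delta\,d\mu\le C\iota$.
\end{lemma}

\begin{proof}
Let $T$ be a uniformly random subset of $[k]$ of size $\lfloor q_*k\rfloor$, and consider the
odd function $G(x)=\E_T\,\psi(\ip{a^T}x,\beta_*)$. By~\eqref{eq:profile},
$\norm{a^T}^2+\beta_*^2=k+O(1)$. So $G$ is an admissible network after multiplication by
$1+O(1/k)$.

Take a positive point $x$ of the support with signal block $j$. For $i\le k$ put
$\delta_i=\ip{x-u_j}{u_i}+\eta\in[0,2\eta]$, and let $L=\sum_i\delta_i\le2c$. The mean
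$\bar\rho=\E_i\rho_i^T=\rho+O(1/k)$ does not depend on $T$, and $c\rho=\ch\rho$ in both
regimes. Therefore
\[
\ip{a^T}x=\rho^T_j+\bar\rho\,(L-c)+Y=\rho_j^T-\ch\rho+\rho L+O(\eta)+Y,
\qquad Y=\sum_{i\le k}(\rho^T_i-\bar\rho)\delta_i .
\]
The variables $\rho_i^T-\bar\rho$ are bounded, centered and negatively correlated, and
$\delta_i\ge0$. So $\E_TY^2\le C\sum_i\delta_i^2\le C\eta L$. By Lemma~\ref{lem:profile},
$\E_T\psi(\rho^T_j-\ch\rho,\beta_*)=\Gamma_*+O(1/k)$. The slopes of $\psi(\cdot,\beta_*)$ lie
in $[1,2]$, so
\[
G(x)\ge\Gamma_*-C/k-C\eta+\rho L-C\sqrt{\eta L}.
\]
If $c<1$, then $\rho>0$, so $\rho L-C\sqrt{\eta L}\ge-C'\eta$, and $\eta<1/k$. If $c\ge1$,
then $\eta L\le2\sigma^2$ and $1/k\le\eta\le\sigma$. In both cases
$\Gamma\ge\Gamma_*-C\iota$. The other claims follow from~\eqref{eq:dual} and $\Delta\ge0$.
\end{proof}

\textbf{Notation for the gradient estimates}.
Fix a max-margin $\mu$ and let $G=G_\mu$. We evaluate gradients at $x=y(u_j+\eta g)$, writing
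$j$ for $j^*$. For use in Appendix~\ref{app:adv}, we let the $g_i$ be uniform in the ball of a
fixed radius $\omega\in(0,1]$; Theorem~\ref{thm:main} is the case $\omega=1$. Unless a
subscript is shown, $\E$ and $\Pr$ refer to $\theta\sim\mu$, $y$, $j$ and $g$, all
independent. Put
\[
\xi=\eta\ip ag,\qquad \chi=\ind{sy(R_j+\xi)+\beta>0}.
\]
Then $\E_g\xi^2\le\sigma^2$, and
\begin{equation}\label{eq:grad}
\nabla G(x)=2\int\chi\,a\,d\mu .
\end{equation}
Let $a_i$ be block $i$ of $a$, and let $\bar a=\frac1k\sum_{i\le k}a_i$. By
Lemma~\ref{lem:margin}, the left side of~\eqref{eq:stab} has mean at most $C\iota$. In
particular,
\begin{equation}\label{eq:moments}
\E\norm{a_j-e\rho^T_ju^*}^2+\E\norm{\bar a-e\rho u^*}^2
+\E\big(1\wedge|\beta-e\beta_*|\big)^2\le C\iota .
\end{equation}
This also bounds $\E(R_j-e\rho_j^T)^2$ and $\E(\Rb-e\rho)^2$.

If the classifier is symmetric, we replace $\mu$ by its average under $s\mapsto-s$ and the
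block permutations. This changes neither $G$ nor, almost everywhere, its gradient. After
this replacement, $\int\norm{a_i}^2d\mu\le1$ for every $i\in[d]$.

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:sub}

Here $1-1/\sqrt8<c<1$, so $e=1$, $\rho>0$, $\iota=1/k$ and $\sigma^2\le1/k$. The margin
estimate is Lemma~\ref{lem:margin}.

\textbf{Step 1: which neurons fire}.
By Lemma~\ref{lem:profile}, $\rout=\beta_*+c\rho>\beta_*>0$ and $\rin<-\beta_*$. So
$sy\rho_j^T+\beta_*$ is bounded away from zero, and the indicator that it is positive is
\[
\chi^\circ=\ind{s=y,\ j\notin T}+\ind{s=-y,\ j\in T}.
\]
By~\eqref{eq:moments} and Chebyshev's inequality,
\begin{equation}\label{eq:gates}
\Pr[\chi\ne\chi^\circ]\le C/k .
\end{equation}

\textbf{Step 2: the masses are balanced}.
Let $m_y=\mu(s=y)$ and $m_{y,j}=\mu(s=y,\ j\in T)$. By~\eqref{eq:stab},
$|\E_jm_{y,j}-q_*m_y|\le C/\sqrt k$. We have $|\beta|\le\sqrt k$ always, and
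$\mu(|\beta-\beta_*|>1)\le C/k$ by~\eqref{eq:moments}. Hence $\E|\beta-\beta_*|\le C/\sqrt k$.

In the formula $yG(yx^j)=\int2sy\,\phi(syA_j+\beta)\,d\mu$, replace $(A_j,\beta)$ by
$(\rho_j^T-c\rho,\beta_*)$. The error has mean absolute value at most $C/\sqrt k$, and the
result is
\[
P(m_y-m_{y,j})-Qm_{-y,j},\qquad P=4\beta_*,\quad Q=2(\beta_*-\rin+c\rho)>P .
\]
On the other hand, each $yG(yx^j)$ is at least $\Gamma_*-C/k$, and their average is at most
$\Gamma_*$. So $\E|yG(yx^j)-\Gamma_*|\le C/k$. By~\eqref{eq:profile},
$\Gamma_*=(P(1-q_*)-Qq_*)/2$. Lemma~\ref{lem:bal} now gives
\begin{equation}\label{eq:masses}
|m_y-\tfrac12|+\E_j|m_{y,j}-\tfrac{q_*}2|\le C/\sqrt k .
\end{equation}

\textbf{Step 3: the leakage ratio}.
By \eqref{eq:grad}--\eqref{eq:masses}, the following hold up to errors of expected norm at
most $C/\sqrt k$:
\begin{align*}
\nabla_jG(x)&\approx2u^*\!\int\chi^\circ\rho_j^T\,d\mu
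=2\big[\rout(m_y-m_{y,j})+\rin m_{-y,j}\big]u^*\approx\rho u^*,\\
\frac1k\sum_{i\le k}\nabla_iG(x)&\approx2\rho u^*\!\int\chi^\circ\,d\mu
=2\rho\,\big[m_y-m_{y,j}+m_{-y,j}\big]u^*\approx\rho u^*.
\end{align*}
Thus $\E\norm{\nabla_jG}=\rho+O(k^{-1/2})$ and
$\E\sum_{i\le k}\norm{\nabla_iG}\ge k(\rho-C/\sqrt k)$. It follows that
$\Lambda\ge1-C/\sqrt k$.

\textbf{Step 4: symmetric classifiers}.
Replacing $s$ by $-s$ turns $\chi^\circ$ into $1-\chi^\circ$. So
$2\int\chi^\circ a\,d\mu=\int a\,d\mu$. By the Cauchy--Schwarz inequality, for all $i\in[d]$
at once,
\[
\Big\|\nabla_iG(x)-\int a_i\,d\mu\Big\|\le2\,\mu(\chi\ne\chi^\circ)^{1/2}.
\]
By~\eqref{eq:gates}, the right side has expectation at most $C/\sqrt k$. For $i\le k$,
symmetry gives $\int a_i\,d\mu=\int\bar a\,d\mu$, which is within $C/\sqrt k$ of $\rho u^*$.
For $i>k$, symmetry gives $\int\norm{a_i}^2d\mu\le\frac1k\int\norm{a-a^T}^2d\mu\le C/k$. This
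completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:super}

Here $c\ge1+\zeta/2$, $\iota=\sigma$, $A_j=R_j-\Rb$, $\rho=0$, $\rout=\beta_*=B<1/2$ and
$\rin=-1/B$. Constants may depend on $\zeta$, $\dt$ and $\omega$. The symbol $o(1)$ refers to
$\sigma\to0$, uniformly in $k$, $\eta$ and $\mu$. Note that $k\ge\sigma^{-2}$. The margin
estimate follows from Lemmas~\ref{lem:profile} and~\ref{lem:margin}.

The function $\psi(\cdot,\beta)$ has a convex kink at $-\beta$ and a concave kink at $\beta$.
Since $|\rho_j^T+B|\ge2B$, the bound~\eqref{eq:moments} and Chebyshev's inequality show that
the convex kink is rarely near:
\begin{equation}\label{eq:far}
\Pr[\,|A_j+\beta|\le B\,]+\Pr[\,|R_j+\beta|\le B\,]\le C\sigma .
\end{equation}

\textbf{Step 1: the mean weight is of order $\sigma$}.
The bound~\eqref{eq:moments} only gives $\E|\Rb|\le C\sqrt\sigma$. To improve it, we use that
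$t=1$ lies in the interior of the range allowed in~\eqref{eq:dual}. For all real $A,h,\beta$,
\[
\psi(A+h,\beta)+\psi(A-h,\beta)-2\psi(A,\beta)=\phi(|h|-|A+\beta|)-\phi(|h|-|A-\beta|).
\]
Let $t_0=\min(\zeta/2,B)$, and add the inequalities~\eqref{eq:dual} for $t=1\pm t_0$. This
gives
\[
2\Gamma\le2\Gamma_*+\E\,\phi\big(t_0|\Rb|-|A_j+\beta|\big)
-\E\,\phi\big(t_0|\Rb|-|A_j-\beta|\big).
\]
We have $t_0|\Rb|\le B<1$. So the first expectation is at most $C\sigma$, by~\eqref{eq:far}.
By~\eqref{eq:stab} and $|T|\le k/2$, the second is at least
\[
\E\big[\ind{j\notin T}\big(t_0|\Rb|-(1\wedge|A_j-\beta|)\big)\big]
\ge\tfrac{t_0}2\,\E|\Rb|-C\sigma .
\]
Since $\Gamma\ge\Gamma_*-C\sigma$, we conclude that
\begin{equation}\label{eq:near}
\E|\Rb|\le C\sigma,\qquad\text{and hence}\qquad
\E\big[\ind{j\notin T}\,(1\wedge|R_j-\beta|)\big]\le C\sigma .
\end{equation}

\textbf{Step 2: the average block has a small gradient}.
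Given $x$, define $\delta$ blockwise by
\[
\delta_i=-\frac Bd\,\frac{\nabla_iG(x)}{\norm{\nabla_iG(x)}},
\]
with $\delta_i=0$ if the denominator vanishes. Since $B/d\le\eta$, the point
$x'=y(u_j+\delta)$ with label $y$ lies in the support. Put $\xi'=\ip a\delta$, so that
$|\xi'|\le\sqrt k\,B/\sqrt d\le B$. With $N(t)=2sy\,\phi(sy(R_j+t)+\beta)$ we have
$yG(x)=\int N(\xi)\,d\mu$ and $yG(x')=\int N(\xi')\,d\mu$.

Let $W=\max(|\xi|,|\xi'|)$. If $s=-y$, then $N$ is concave and $2\chi$ is a supergradient at
$\xi$. If $s=y$, then $N$ has slopes in $[0,2]$, and it is affine on a neighborhood of
$[-W,W]$ unless $|R_j+\beta|\le W$. In both cases,
\begin{align*}
N(\xi')&\le N(\xi)+2\chi(\xi'-\xi)+4W\,\ind{|R_j+\beta|\le W}\\
&\le N(\xi)+2\chi\xi'+6|\xi|+4B\,\ind{|R_j+\beta|\le B}.
\end{align*}
By~\eqref{eq:grad}, $\int2\chi\xi'\,d\mu=\ip{\nabla G(x)}\delta=-\frac Bd\sum_i\norm{\nabla_iG(x)}$.
Take expectations, and use $yG(x')\ge\Gamma$ and~\eqref{eq:far}, to get
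\[
\frac Bd\,\E\sum_{i=1}^d\norm{\nabla_iG(x)}\le\E[yG(x)]-\Gamma+C\sigma .
\]
Moreover $\E[yG(x)]=\E\,\psi(R_j+\xi,\beta)\le\Gamma_*+2\E|\Rb|+2\sigma$. With~\eqref{eq:near}
and Lemma~\ref{lem:margin}, this yields
\begin{equation}\label{eq:avg}
\E\,\frac1d\sum_{i=1}^d\norm{\nabla_iG(x)}\le C\sigma .
\end{equation}

\textbf{Step 3: Gaussian approximation}.
Call a neuron \emph{good} if $\Delta\le\sqrt\sigma$. Good neurons have mass at least
$1-C\sqrt\sigma$. Let $Z$ be a centered Gaussian variable with variance
$\E\ip{g_1}{u^*}^2=\omega^2/(\dt+2)$. We claim the following, with randomness over $g$ only.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Uniformly over good neurons, the distribution function of $\xi/\sigma$ is within $o(1)$
of that of $Z$ in the supremum norm.
\item Uniformly over pairs of good neurons $\theta_1,\theta_2$ with
$|\ip{a^{T_1}}{a^{T_2}}|\le k\sigma^{1/4}$, the joint distribution function of
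$(\xi_1,\xi_2)/\sigma$ is within $o(1)$ of that of two independent copies of $Z$, in the same
norm.
\end{enumerate}
It suffices to check these claims along an arbitrary sequence of such neurons or pairs with
$\sigma\to0$. By~\eqref{eq:stab}, $\xi/\sigma=\ip ag/\sqrt k$ differs from
$e\ip{a^T}g/\sqrt k$ by $o(1)$ in $L^2$. The latter is a sum of independent centered terms of
size $O(k^{-1/2})$. Its variance tends to that of $Z$ by~\eqref{eq:profile}, and in case (ii)
the covariance of the two sums tends to $0$. The Lindeberg central limit theorem gives
convergence in law. The limiting distribution functions are continuous, so the convergence
of distribution functions is uniform.

\textbf{Step 4: the signal block has a large gradient}.
Let $S=\ip{\nabla_jG(x)}{u^*}$ and
\[
K=\ind{R_j+\xi+\beta>0}+\ind{-R_j-\xi+\beta>0}.
\]
Averaging~\eqref{eq:grad} over $y$ gives $\E S=\E[R_jK]=\E\Rb+\E[R_j(K-1)]$. If $R_j\ne0$,
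then $\xi$ has a density. So, almost surely,
\[
R_j(K-1)=\operatorname{sign}(\beta)\,R_j\,\ind{|R_j+\xi|<|\beta|}.
\]
Call $(\theta,j)$ \emph{regular} if $|R_j-e\rho_j^T|\le B/4$ and $|\beta-eB|\le B/4$. In that
case $\beta$ has sign $e$. We split $\E[R_j(K-1)]$ into three parts.

\emph{Case I, irregular pairs}: These have probability at most $C\sigma$,
by~\eqref{eq:moments}. Since $\E R_j^2\le1$, they contribute $O(\sqrt\sigma)$.

\emph{Case II, regular pairs with $j\in T$}: Here $|R_j|\le C$ and
$|R_j|-|\beta|\ge1/B-3B/2>B$. The indicator vanishes unless $|\xi|>B$, so these pairs
contribute $O(\sigma^2)$.

\emph{Case III, regular pairs with $j\notin T$}: Here $eR_j\ge3B/4$, so the integrand is
nonnegative. By~\eqref{eq:near} and Markov's inequality, there is a constant $M$ such that
$\Pr[j\notin T,\ |R_j-\beta|>M\sigma]\le1/8$ whenever $M\sigma<1$. Also
$\Pr[j\notin T]\ge1/2$. So for small $\sigma$, with probability at least $1/4$, the neuron is
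good, the pair is regular, $j\notin T$ and $|R_j-\beta|\le M\sigma$. This event does not
involve $g$. On it, the condition $M\sigma<-e\xi<B$ implies
\[
-|\beta|<-B/4<e(R_j+\xi)<|\beta| .
\]
By claim (i), this condition has probability $\Pr[Z>M]-o(1)$.

Adding the three parts and using~\eqref{eq:near}, we obtain
\[
\E S\ge\frac{3B}{16}\Pr[Z>M]-o(1)\ge\kappa:=\frac B8\Pr[Z>M]>0
\]
for small $\sigma$. Together with~\eqref{eq:avg} and $\sigma=\eta\sqrt{d/2}$, this proves the
three bounds for every max-margin classifier.

\textbf{Step 5: symmetric classifiers, the signal block}.
Now $\mu$ is invariant, so $S=\int R_jK\,d\mu$, and the law of $S$ given $(y,j)$ does not
depend on $(y,j)$. Fix $j$. Since $\int R_j^2\,d\mu\le1$, the Cauchy--Schwarz inequality gives
\[
\operatorname{Var}S=\iint R_j(\theta_1)R_j(\theta_2)\operatorname{Cov}_g(K_1,K_2)\,d\mu\,d\mu
\le\Big(\iint\operatorname{Cov}_g(K_1,K_2)^2\,d\mu\,d\mu\Big)^{1/2}.
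\]
Given $T_1$ and $|T_2|$, the set $T_2$ is uniform. So $\ip{a^{T_1}}{a^{T_2}}/k$ has
conditional variance $O(1/k)$ and conditional mean
$(\E_i\rho_i^{T_1})(\E_i\rho_i^{T_2})=O\big(\big||T_1|/k-q_*\big|\big)$. By~\eqref{eq:stab},
its second moment is at most $C\sigma$. Hence claim (ii) applies to all pairs outside a set
of mass $O(\sqrt\sigma)$. Each $K$ is a sum of two indicators of half-lines in $\xi$, so the
covariance is $o(1)$ for these pairs. It is bounded for the others. Thus
$\operatorname{Var}S=o(1)$, and $\Pr[S\ge\kappa/2]\to1$.

\textbf{Step 6: symmetric classifiers, the other blocks}.
Let $i,i'\ne j$ be two task-relevant blocks or two noise blocks, and let $\pi$ exchange these
blocks of $a$. By invariance,
\[
\nabla_iG(x)-\nabla_{i'}G(x)=2\int a_i\,\big(\chi(\theta)-\chi(\pi\theta)\big)\,d\mu .
\]
The exchange fixes $R_j$ and changes $\xi$ by at most $2\eta(\norm{a_i}+\norm{a_{i'}})$.
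Outside a set of neurons of mass $2k^{-1/2}$, both norms are at most $k^{1/4}$, and the change
is at most $4k^{-1/4}\sigma$. Therefore
\[
\norm{\nabla_iG(x)-\nabla_{i'}G(x)}^2
\le4\,\mu\big(|sy(R_j+\xi)+\beta|\le4k^{-1/4}\sigma\big)+8k^{-1/2}.
\]
The right side does not depend on $i$ or $i'$, and its expectation is $o(1)$ by claim (i).
Average over the at least $k-1$ admissible values of $i'$, and use~\eqref{eq:avg}. This gives
$\E\max_{i\ne j}\norm{\nabla_iG(x)}=o(1)$ and completes the proof. \qed

\section{Effect of adversarial training}\label{app:adv}

Suppose that an adversary may move each block by at most $\epsilon$ in Euclidean norm. For
$\dt=1$ this is the $\ell_\infty$ adversary. Following~\cite{shah}, call $\nu$ a \emph{robust
max-margin classifier} if it maximizes the minimum of $yf(\nu,x)$ over all perturbed points
of the support. The leakage ratio is still measured on unperturbed samples from $\D$.

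\begin{corollary}
Fix $\dt\ge1$, $c_1>0$ and $c_2\ge0$, and let $\eta=2c_1/d$ and $\epsilon=2c_2/d$. There is
$C=C(\dt,c_1,c_2)$ such that for $d\ge C$, every robust max-margin classifier satisfies
\[
\Lambda(\nu)\ge1-C/\sqrt d\quad\text{if }c_1+c_2<1,
\qquad
\Lambda(\nu)\le C/\sqrt d\quad\text{if }c_1+c_2>1 .
\]
\end{corollary}

\begin{proof}
The perturbed support is the support of~\eqref{eq:data} with noise level $\eta+\epsilon$. So
the robust max-margin classifiers are the max-margin classifiers for $c=c_1+c_2$. If
$c\le1-1/\sqrt8$, apply Theorem~\ref{thm:exact}(a). Otherwise apply
Appendices~\ref{app:sub} and~\ref{app:super} with $\omega=c_1/(c_1+c_2)$.
\end{proof}

In~\cite{shah}, the removal of leakage by adversarial training is derived from a conjectured
form of the robust classifier for $\eta=0$ and $\epsilon$ near $1/2$. The corollary does not
address that conjecture. It shows unconditionally that, when the data carry noise of order
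$1/d$, a budget of the same order is enough.

\end{document}
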